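# Which Distance-Dependent Relaxations of Monotonicity Make Hemicontinuous Variational Inequalities Solvable?

Claude

*Autonomous unpublished manuscript*

**Abstract** We study all conditions on an operator that involve only the numbers $\langle x^*,y-x\rangle$, $\langle y^*,x-y\rangle$ and $\|x-y\|$, and that remain true when either of the first two decreases. We determine exactly which of them guarantee a solution of the Stampacchia variational inequality for every upper hemicontinuous operator with weak\* compact values on a compact convex subset of a Banach space. There are two types. One is a form of relaxed quasimonotonicity. The other allows an error in both pairings, which must be subquadratic along some sequence of distances. Every other condition admits a counterexample on each sufficiently small compact convex set of dimension at least two. We also find the exact criterion for approximate solvability of bounded operators and, among relaxations of quasimonotonicity, for solvability on separable weakly compact sets.

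**Keywords** Variational inequalities · Relaxed quasimonotone operators · Hemicontinuity · Necessary and sufficient conditions · Baire category

## 1 Introduction

Let $X$ be a real Banach space, $K\subseteq X$ a nonempty closed convex set and $T:K\to 2^{X^*}\setminus\{\emptyset\}$ an operator. We write $S(T,K)$ for the set of solutions of the Stampacchia variational inequality, that is, of points $x\in K$ such that

$$\forall y\in K,\quad \exists x^*\in T(x):\ \langle x^*,y-x\rangle\ge 0. \tag{1}$$

When $T$ is continuous only along segments or on finite-dimensional subspaces, existence theorems for (1) compensate with a monotonicity assumption. This assumption has been weakened from monotonicity [1] to pseudomonotonicity [2] and quasimonotonicity [3, 4]. Bai and Hadjisavvas [5] went further. For compact $K$ and upper hemicontinuous $T$ with weak\* compact values, they showed that it suffices to have

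$$\langle x^*,y-x\rangle>0\ \Longrightarrow\ \langle y^*,y-x\rangle\ge-\mu\|y-x\|^2 \tag{2}$$

for all $x,y\in K$, $x^*\in T(x)$, $y^*\in T(y)$. Their relaxed $\mu$ quasimonotonicity was later studied for equilibrium problems [6], and conditions with an error on both sides of the implication have also been introduced [7]. For the Minty inequality, John [8] proved that proper quasimonotonicity is equivalent to solvability on all compact convex subsets. We know of no result that tells how far the assumption can be weakened for (1).

This paper settles that question for all conditions that depend only on the two pairings and the distance, and that bound the pairings from above. Section 2 proves existence under two independent criteria, called (A) and (B) below. Section 3 constructs an operator without solutions whenever both fail. Section 4 states the resulting classification and compares it with known conditions. One consequence is that the existence theorem of [5] becomes false if the zero in (2) is replaced by any positive continuous function of $\|y-x\|$, even $e^{-1/\|y-x\|}$.

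We now give the definitions. Call $T$ *admissible* if its values are weak\* compact and it is upper hemicontinuous, that is, weak\* upper semicontinuous on each segment of $K$. Put
$$\hat T(x;v)=\max\{\langle x^*,v\rangle:x^*\in T(x)\}.$$
For an admissible operator, the image of every segment is weak\* compact, hence bounded, and $\hat T(\cdot\,;v)$ is upper semicontinuous on segments. Moreover, $x\notin S(T,K)$ if and only if $\hat T(x;w-x)<0$ for some $w\in K$. The *gap function*
$$\operatorname{gap}(x)=\sup_{y\in K}\ \min_{x^*\in T(x)}\langle x^*,x-y\rangle$$
is nonnegative and vanishes exactly on $S(T,K)$. Closed balls are denoted by $B(x,r)$.

**Definition 1.1** A *rule* is a set $P\subseteq\mathbb R\times\mathbb R\times(0,\infty)$ such that $(a,b,r)\in P$ implies $(b,a,r)\in P$, and also $(a',b',r)\in P$ for all $a'\le a$, $b'\le b$. The operator $T$ *obeys* $P$ if $(a,b,r)\in P$ whenever $x\neq y$ are in $K$, $x^*\in T(x)$, $y^*\in T(y)$ and
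$$r=\|x-y\|,\qquad a=\frac{\langle x^*,y-x\rangle}{r},\qquad b=\frac{\langle y^*,x-y\rangle}{r}.$$

We call $a$ and $b$ the *slopes* of the pair. Symmetry is no restriction, since $x$ and $y$ can be interchanged. No regularity of $P$ is assumed, and its dependence on $r$ is arbitrary. Monotonicity is the rule $a+b\le0$, hypomonotonicity is $a+b\le\mu r$, and quasimonotonicity is $\min\{a,b\}\le0$. Condition (2) is the rule "$\min\{a,b\}\le0$ or $\max\{a,b\}\le\mu r$".

Three properties of a rule will matter:

- **(A)** for every $\varepsilon>0$ there is $r\in(0,\varepsilon)$ with $(\varepsilon,0,r)\notin\operatorname{int}P$;
- **(B)** for every $\varepsilon>0$ there is $r\in(0,\varepsilon)$ with $(\varepsilon r,\varepsilon r,r)\notin P$;
- **(C)** for every $\varepsilon>0$ there is $r\in(0,\varepsilon)$ with $(\varepsilon,\varepsilon,r)\notin P$.

In each of them, $r$ can be taken arbitrarily small for fixed $\varepsilon$, by applying the property with a smaller $\varepsilon$. Each of (A) and (B) implies (C). The main result, Theorem 4.1, says that a rule guarantees a solution for all admissible operators on all compact convex sets if and only if it satisfies (A) or (B).

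Two published results will be used.

**Lemma 1.1** [4, Proposition 2.1] *If $K$ is weakly compact and $T$ is quasimonotone, then there are $x\in K$ and a neighborhood $U$ of $x$ such that $\langle y^*,y-x\rangle\ge0$ for all $y\in K\cap U$ and $y^*\in T(y)$.*

If $T$ is also admissible, this point belongs to $S(T,K)$: take $y=x+t(w-x)$ with $w\in K$ and let $t\searrow0$.

**Lemma 1.2** [9] *Every noncompact convex subset of a Banach space has a continuous self-map without fixed points.*

## 2 Existence Results

In this section $K$ is separable, bounded, closed and convex, and has more than one point. After translating $K$ and restricting the functionals, we may assume that $X$ is the closed linear span of $K-K$. This changes neither admissibility, nor slopes, nor solutions. Note that $0\in T(z)$ implies $z\in S(T,K)$.

The set $K$ may have empty interior. The following substitute uses the standard construction of inner points (compare [3]).

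**Lemma 2.1** *There are a Banach space $Z$, a linear operator $J:Z\to X$ with dense range and $\|J\|\le1$, and a point $c\in K$ such that $c+J\zeta\in K$ for $\|\zeta\|\le1$.*

*Proof* Let $(w_n)_{n\ge1}$ be dense in $K$. Put $c=\sum2^{-n}w_n$, $Z=\ell_\infty$ and $J\zeta=\sum2^{-n-1}\zeta_n(w_n-c)$. If $\|\zeta\|\le1$ and $\sigma=\sum2^{-n-1}\zeta_n$, then
$$c+J\zeta=\sum2^{-n}\,(1+\zeta_n/2-\sigma)\,w_n.$$
The coefficients are nonnegative and sum to one, so this point is in $K$. The range of $J$ contains every $w_n-c$ and is therefore dense. Multiplying $J$ by a small positive constant gives $\|J\|\le1$. □

Call $w$ a *$J$-interior point* if $w+J\zeta\in K$ for all sufficiently small $\zeta$. Every point $(1-\theta)w+\theta c$ with $w\in K$ and $0<\theta\le1$ is $J$-interior.

The next lemma is the partition of unity argument of Browder [10].

**Lemma 2.2** *Let $K$ be compact. It is impossible that every $x\in K$ has a neighborhood $U$ in $K$ and a continuous map $g:U\to K$ with $\langle z^*,g(z)-z\rangle<0$ for all $z\in U$, $z^*\in T(z)$.*

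*Proof* A partition of unity would combine finitely many such maps into a continuous map $K\to K$ satisfying the same strict inequality. This map would have no fixed point, contrary to Schauder's theorem. □

We next show that a point which is not a solution controls the values of $T$ in a whole neighborhood. Baire's theorem is used here, and again in Lemma 2.4, as in the theory of separately continuous functions [11].

**Lemma 2.3** *Let $T$ be admissible and obey $P$, and let $x\in K\setminus S(T,K)$. There are $w\in K$ and positive numbers $\alpha,\delta,r_0$ and $\eta\le1/4$ with the following property. Suppose that*
$$0<r<r_0,\qquad(\alpha,b,r)\notin\operatorname{int}P,\qquad z\in K,\qquad\|z-x\|\le\eta r,$$
*and let $\nu_z$ be the Minkowski functional of $B(z-x,r)$. Then every $v=w-x+J\zeta$ with $\|\zeta\|\le\delta$ is nonzero, the points $x+v$ and $x+v/\nu_z(v)$ belong to $K$, and*
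$$\langle z^*,v\rangle\le\nu_z(v)\big(\langle z^*,z-x\rangle+br\big),\qquad\forall z^*\in T(z). \tag{3}$$

Since $B(z-x,r)\supseteq B(0,r/2)$, the functional $\nu_z$ is sublinear and $(2/r)$-Lipschitz, and $\nu_z(v)$ depends continuously on $z$.

*Proof* Choose $w_0\in K$ with $\hat T(x;w_0-x)<0$. Since $\hat T(x;\cdot)$ is continuous, we may take $w_0$ to be $J$-interior. Write $v_\zeta=w_0-x+J\zeta$ and $e_\zeta=v_\zeta/\|v_\zeta\|$. There are $\alpha,\ell>0$ and an open ball $O\subseteq Z$ about $0$ such that
$$x+v_\zeta\in K,\qquad\|v_\zeta\|\ge\ell,\qquad\hat T(x;e_\zeta)<-3\alpha,\qquad\forall\zeta\in O.$$
For an integer $m>1/\ell$, let $D_m$ be the set of $\zeta\in O$ such that
$$\|y^*\|\le m\quad\text{and}\quad\langle y^*,e_\zeta\rangle\le-3\alpha\qquad\text{whenever }y^*\in T(x+te_\zeta),\ 0\le t\le1/m.$$
By admissibility these sets cover $O$. Hence, for some $m$, the closure of $D_m$ contains a ball $B(\zeta_0,\delta)\subseteq O$. Put
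$$w=w_0+J\zeta_0,\qquad r_0=\frac1{3m},\qquad\eta=\min\Big\{\frac14,\frac{\alpha}{2(3\alpha+m)}\Big\}.$$

Let $r,b,z$ be as in the statement, $\zeta\in O$ and $r/2<s<2r$. The convex function $t\mapsto\|x+te_\zeta-z\|$ is smaller than $s$ at $t=0$. It therefore takes the value $s$ at a unique $t(s)>0$, which depends continuously on $s$ and satisfies $|t(s)-s|\le\eta r$. In particular $t(s)<1/m$, so $y(s)=x+t(s)e_\zeta$ belongs to $K$. Note that $y(r)=x+v_\zeta/\nu_z(v_\zeta)$.

If $\zeta\in D_m$, then every $y^*\in T(y(s))$ satisfies
$$\langle y^*,z-y(s)\rangle\ge3\alpha t(s)-m\eta r\ge3\alpha s-(3\alpha+m)\eta r\ge2\alpha s.$$
Choose $(a_j,b_j,r_j)\notin P$ converging to $(\alpha,b,r)$. For large $j$, the slope at $y(r_j)$ towards $z$ is at least $a_j$. As $T$ obeys $P$, it follows that $\langle z^*,y(r_j)-z\rangle<b_jr_j$ for all $z^*\in T(z)$. In the limit, $\langle z^*,y(r)-z\rangle\le br$, which is (3) for $v=v_\zeta$. Both sides of (3) are continuous in $v$, so the inequality extends to all $\zeta\in B(\zeta_0,\delta)$. □

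This gives the first existence result.

**Proposition 2.1** *Let $K$ be compact and let $T$ be admissible and obey a rule satisfying (A). Then $S(T,K)\ne\emptyset$.*

*Proof* Suppose that $S(T,K)=\emptyset$. Fix $x\in K$ and apply Lemma 2.3 with $b=0$, choosing $r<r_0$ by (A). Put $v=w-x$. For $z\in K\cap B(x,\eta r)$ define
$$g(z)=x+v/\nu_z(v)\in K.$$
The map $g$ is continuous, and (3) gives $\langle z^*,g(z)-z\rangle\le0$ for $z^*\in T(z)$.

Suppose that equality holds for some $z^*$, that is, $\langle z^*,v\rangle=\nu_z(v)\langle z^*,z-x\rangle$. Subtracting this from (3), written for $v+J\zeta$, we obtain
$$\langle z^*,J\zeta\rangle\le\big(\nu_z(v+J\zeta)-\nu_z(v)\big)\langle z^*,z-x\rangle\le2\eta\|z^*\|\|J\zeta\|\le\tfrac12\|z^*\|\|J\zeta\|$$
for $\|\zeta\|\le\delta$. Since $J$ has dense range, $\|z^*\|\le\frac12\|z^*\|$. Thus $z^*=0$ and $z\in S(T,K)$, which was excluded. So the inequality is always strict, contradicting Lemma 2.2. □

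The same lemma yields approximate solutions under the weaker property (C).

**Proposition 2.2** *Let $K$ be compact and let $T$ be admissible, have bounded range and obey a rule satisfying (C). Then $\inf_K\operatorname{gap}=0$.*

*Proof* Let $M>0$ bound the range of $T$, and let $\Delta=\operatorname{diam}K$. Suppose that $\operatorname{gap}>2\lambda>0$ on $K$. Since $K-K$ is compact and $J$ has dense range, there is $R>0$ with
$$K-K\subseteq J(B(0,R))+B(0,\lambda/M).$$
Consequently $\|J^*z^*\|\ge\kappa:=\lambda/R$ for all $z\in K$ and $z^*\in T(z)$.

Fix $x\in K$ and take the data of Lemma 2.3. Choose $0<\varepsilon\le\min\{\alpha,\eta\}$ with $2\Delta(M+1)\varepsilon\le\delta\kappa/2$. By (C) there is $r<r_0$ with $(\alpha,\varepsilon,r)\notin P$. For $z\in K\cap B(x,\varepsilon r)$, inequality (3) with $b=\varepsilon$ gives
$$\langle z^*,w-x+J\zeta\rangle\le\frac{2\Delta}{r}(M\varepsilon r+\varepsilon r)\le\frac{\delta\kappa}2,\qquad\|\zeta\|\le\delta.$$
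Taking the supremum over $\zeta$, we get $\langle z^*,w-x\rangle\le-\delta\kappa/2$. Since $\|z^*\|\le M$, it follows that $\langle z^*,w-z\rangle<0$ for all $z\in K$ close enough to $x$ and all $z^*\in T(z)$. This contradicts Lemma 2.2. □

We turn to (B), which works in a different way: it makes an operator without solutions quasimonotone.

For nonvanishing $C^1$ maps on open convex subsets of $\mathbb R^n$, the passage from an infinitesimal condition to a global one is due to Crouzeix and Ferland [12]; see [13] for locally Lipschitz maps. The disappearance of subquadratic errors is familiar from paraconvexity [14]. Some nondegeneracy is needed, since locally quasimonotone operators need not be quasimonotone [15, Example 2.2].

Here $T$ need not be continuous or locally bounded, and the rule may give information only at a sparse sequence of distances. We replace a segment by a polygon whose edges have exactly one of these lengths. At each vertex the polygon bends slightly in the direction of $T$, and the gain from bending outweighs the error allowed by the rule.

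**Lemma 2.4** *Let $T$ be admissible and obey a rule $P$ satisfying (B), and let $0\notin T(p)$ for all $p\in K$. If $x,y\in K$ and $\langle x^*,y-x\rangle>0$ for some $x^*\in T(x)$, then $\hat T(y;y-x)\ge0$.*

*Proof* Translate $K$ so that $x=0$, and suppose that
$$\langle x^*,y\rangle>0,\qquad\hat T(y;y)<0. \tag{4}$$

*Step 1: a dense family of segments with uniform bounds.* By admissibility, on any segment of $K$ starting at $y$, all points close enough to $y$ satisfy (4) in place of $y$. We may thus assume that $y$ is $J$-interior. Write $y_\zeta=y+J\zeta$, and let $V$ be the set of $\zeta\in Z$ for which $y_\zeta$ belongs to $K$ and satisfies (4). By the same observation $V$ is absorbing, so it is not meager.

For $m\ge2$, let $D_m$ be the set of $\zeta\in V$ such that
$$\|p^*\|\le m\quad\text{and}\quad\|J^*p^*\|>1/m,\qquad\forall p^*\in T([0,y_\zeta]), \tag{5}$$
$$\hat T(sy_\zeta;y_\zeta)\le-1/m,\qquad\forall s\in[1-1/m,1]. \tag{6}$$
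These sets cover $V$. Indeed, (6) holds for large $m$ by upper semicontinuity. As for (5), the function $p^*\mapsto\|J^*p^*\|$ is weak\* lower semicontinuous and positive on the weak\* compact set $T([0,y_\zeta])$.

Hence some $D=D_m$ is dense in an open ball, whose center we can choose in $D$. Replacing $y$ by the corresponding $y_\zeta$, we may assume that $0\in D$ and that $D$ is dense in $O=\{\zeta:\|\zeta\|<\delta\}$. Put $L=\|y\|$ and decrease $\delta$ so that $\delta\le\min\{L/4,\,1/(4m^2)\}$. Then $3L/4\le\|y_d\|\le2L$ for $d\in O$.

Set $\kappa=\delta/(4L)$ and $\varepsilon=\kappa/(4mL)$. By (B), choose $r$ with $(\varepsilon r,\varepsilon r,r)\notin P$, so small that
$$\frac{2r}L<\frac1m,\qquad\tau:=2L\varepsilon r=\frac{\kappa r}{2m}<\min\Big\{\langle x^*,y\rangle,\frac1{2m}\Big\}.$$
Suppose that $p,q\in K$, $\|q-p\|=r$, and $q-p$ is a positive multiple of $y_d$ with $d\in O$. The two slopes cannot both be at least $\varepsilon r$. Therefore, for $p^*\in T(p)$ and $q^*\in T(q)$,
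$$\langle p^*,y_d\rangle\ge\tau\ \Longrightarrow\ \langle q^*,y_d\rangle>-\tau. \tag{7}$$

*Step 2: the polygon.* We construct points $p_j=s_jy_{\zeta_j}$, with $0\le s_j<1$ and $\zeta_j\in D\cap O$, together with $p_j^*\in T(p_j)$, $d_j\in O$ and $h_j>0$, such that
$$\begin{gathered}p_{j+1}-p_j=h_jy_{d_j},\qquad\|p_{j+1}-p_j\|=r,\qquad s_{j+1}=s_j+h_j,\\ \|d_j\|\le j\kappa r,\qquad\langle p_j^*,y_{d_j}\rangle\ge\tau.\end{gathered} \tag{8}$$
These relations imply $r/(2L)\le h_j\le2r/L$. Start with $s_0=0$, $\zeta_0=\zeta_1=d_0=0$, $h_0=r/L$ and $p_0^*=x^*$.

Suppose that $p_j$ has been constructed, $j\ge1$, and that $s_j<1-1/m$. Take any $p_j^*\in T(p_j)$. By (7), $\langle p_j^*,y_{d_{j-1}}\rangle>-\tau$. By (5), there is $\omega\in Z$ with $\|\omega\|<1$ and $\langle p_j^*,J\omega\rangle>1/m$. The vector $d=d_{j-1}+\kappa r\omega$ then satisfies
$$\|d\|<j\kappa r,\qquad\langle p_j^*,y_d\rangle>-\tau+\kappa r/m=\tau. \tag{9}$$
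Since $jr/(2L)\le s_j<1$, we have $j\kappa r<\delta/2$, so $d\in O$. Put
$$h=\frac r{\|y_d\|},\qquad\zeta=\frac{s_j\zeta_j+hd}{s_j+h}\in O.$$
Then $p_j+hy_d=(s_j+h)y_\zeta$.

It remains to move $\zeta$ into $D$ without changing the length of the edge. The convex function $\varphi(t)=\|(s_j+t)y_\zeta-p_j\|$ satisfies $\varphi(h)=r$ and
$$\varphi(0)=h\|J(d-\zeta)\|\le2\delta h\le2r/3.$$
So $\varphi-r$ is negative on $[0,h)$ and positive on $(h,\infty)$. Consequently, for $\zeta'\in D\cap O$ close to $\zeta$, there is $h'$ close to $h$ with $\|(s_j+h')y_{\zeta'}-p_j\|=r$. The vector
$$d'=\frac{(s_j+h')\zeta'-s_j\zeta_j}{h'}$$
is close to $d$, so we may assume that it also satisfies the strict inequalities (9). Moreover, $h'y_{d'}=(s_j+h')y_{\zeta'}-p_j$. Taking $d_j=d'$, $h_j=h'$ and $\zeta_{j+1}=\zeta'$ gives (8). Finally, $s_{j+1}<1$ because $h_j<1/m$.

*Step 3: the contradiction.* The construction stops at an index $n\ge1$ with $1-1/m\le s_n<1$. Let $p^*\in T(p_n)$. By (7) and (8),
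$$\langle p^*,y_{d_{n-1}}\rangle>-\tau>-\frac1{2m}.$$
On the other hand, (5) and (6) give
$$\langle p^*,y_{d_{n-1}}\rangle\le\langle p^*,y_{\zeta_n}\rangle+2m\delta\le-\frac1{2m}.$$
This contradiction completes the proof. □

**Proposition 2.3** *Let $K$ be separable and weakly compact, and let $T$ be admissible and obey a rule satisfying (B). Then $S(T,K)\ne\emptyset$.*

*Proof* Suppose that $S(T,K)=\emptyset$. Then Lemma 2.4 applies. We show that $T$ is quasimonotone, which contradicts Lemma 1.1 and the remark following it.

Let $x^*\in T(x)$, $y^*\in T(y)$ and $\langle x^*,y-x\rangle>0$. Choose $w\in K$ and $\alpha>0$ with $\hat T(y;w-y)<-\alpha$. Fix $\theta\in(0,1)$ and put
$$v=(1-\theta)(x-y)+\theta(w-y),\qquad p=y+tv.$$
For all small $t>0$ we have $p\in K$, $\langle x^*,p-x\rangle>0$ and $\hat T(p;w-y)<-\alpha$. Lemma 2.4 provides $p^*\in T(p)$ with $\langle p^*,p-x\rangle\ge0$. From
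$$p-x=(1-t(1-\theta))(y-x)+t\theta(w-y)$$
we infer that $\langle p^*,y-x\rangle\ge0$, and hence $\langle p^*,v\rangle<-\theta\alpha$. Thus $v\ne0$, and the slope of $p^*$ towards $y$ exceeds $\theta\alpha/\|v\|$.

Let $0<\varepsilon<\theta\alpha/\|v\|$. Since (B) implies (C), we can choose the small number $t$ so that $(\varepsilon,\varepsilon,t\|v\|)\notin P$. The other slope, $\langle y^*,v\rangle/\|v\|$, must then be less than $\varepsilon$. Letting $\varepsilon\to0$ and then $\theta\to0$, we obtain $\langle y^*,x-y\rangle\le0$. □

## 3 Operators without Solutions

We first convert a map without fixed points into an operator that is as small as we wish.

**Lemma 3.1** *Let $M\subseteq X$, let $f:M\to X$ be continuous without fixed points, let $h:M\to(0,\infty)$ be locally bounded away from zero, and let $\varepsilon>0$. Let $N$ be relatively open in $M$, and let $\xi\in X^*$ have norm one and satisfy $\langle\xi,f(x)-x\rangle<0$ on $M\setminus N$. Then there is an $\varepsilon$-Lipschitz map $F:M\to X^*$ such that*
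$$\|F(x)\|\le h(x),\qquad\langle F(x),f(x)-x\rangle<0,\qquad\forall x\in M,$$
*and $F(x)$ is a positive multiple of $\xi$ for $x\in M\setminus N$.*

*Proof* For each $x\in M$, choose a functional $\xi_x$ of norm one and an open neighborhood $U_x$ in $M$ on which $\langle\xi_x,f(z)-z\rangle<0$. Take $\xi_x=\xi$ if $x\notin N$, and $U_x\subseteq N$ if $x\in N$. Combine the $\xi_x$ by a locally finite, locally Lipschitz partition of unity subordinate to this cover. The result is a locally Lipschitz map $u$ with $\|u\|\le1$, $\langle u(x),f(x)-x\rangle<0$ on $M$, and $u=\xi$ on $M\setminus N$.

Since $u$ is bounded and locally Lipschitz, the function
$$\ell(x)=1+\sup_{y\ne x}\frac{\|u(x)-u(y)\|}{\|x-y\|}$$
is locally bounded. Hence
$$m(x)=\inf_{y\in M}\Big[\min\Big\{h(y),\frac{\varepsilon}{2\ell(y)}\Big\}+\frac\varepsilon2\|x-y\|\Big]$$
is positive, $(\varepsilon/2)$-Lipschitz and at most $\min\{h(x),\varepsilon/(2\ell(x))\}$. The map $F=mu$ has the required properties, because
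$$\|F(x)-F(y)\|\le m(x)\ell(x)\|x-y\|+|m(x)-m(y)|\le\varepsilon\|x-y\|.\qquad\square$$

The construction below combines two classical devices. One is the shift along a curve used by Klee [9]. The other is the thin curved region that appears in examples of discontinuous functions continuous on all lines (see [16]). The additional task is to make the operator obey a prescribed rule.

**Proposition 3.1** *Let $P$ satisfy neither (A) nor (B). There is $\varepsilon>0$ with the following property. For every compact convex set $K$ of dimension at least two and diameter less than $\varepsilon$, and every $x_0\in K$, there is a bounded single-valued operator $T:K\to X^*$ such that:*

1. *$T$ obeys $P$ and $S(T,K)=\emptyset$;*
2. *$T$ is norm continuous on $K\setminus\{x_0\}$;*
3. *the restriction of $T$ to $K\cap H$ is norm continuous for every closed affine subspace $H$ that does not contain $K$.*

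*In particular, $T$ is admissible.*

*Proof* Since both (A) and (B) fail, there is $\varepsilon>0$ such that
$$(\varepsilon r,\varepsilon r,r)\in P,\qquad(\varepsilon,0,r)\in\operatorname{int}P,\qquad\forall r\in(0,\varepsilon). \tag{10}$$
Let $\Delta=\operatorname{diam}K<\varepsilon$. For $0<r\le\Delta$ put
$$\beta(r)=\tfrac12\sup\{b\in(0,1]:(\varepsilon,b,s)\in P\text{ for all }s\in[r,\Delta]\},$$
and put $\beta(r)=\beta(\Delta)$ for $r>\Delta$. By (10) and the compactness of $[r,\Delta]$, the function $\beta$ is positive. It is nondecreasing, and
$$(\varepsilon,\beta(r),r)\in P,\qquad0<r\le\Delta. \tag{11}$$

*Step 1: a thin neighborhood of a curve.* Assume that $x_0=0$. Let $(w_k)_{k\ge1}$ be dense in $K$ with $w_1\ne0$, and choose $\xi\in X^*$ of norm one with $\langle\xi,w_1\rangle<0$. The curve
$$\gamma(t)=\sum_{k\ge1}2^{-k}t^kw_k,\qquad0\le t\le1,$$
lies in $K$ and satisfies $\|\gamma(t)\|\le\Delta t$. Choose $t_0\in(0,1]$ so that $\langle\xi,\gamma(t)\rangle$ is strictly decreasing on $[0,t_0]$. Then $\gamma$ maps $[0,t_0]$ homeomorphically onto an arc $\Gamma$. Put $q=\gamma(t_0)$, $\rho=-\langle\xi,q\rangle/2>0$ and $M=K\setminus\{0\}$. Define on $M$ the continuous function
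$$\sigma(x)=\min\big\{e^{1/\|x\|}\operatorname{dist}(x,\Gamma),\ \rho/\|x\|\big\},$$
and let $N=\{x\in M:\sigma(x)<1\}$. This set is open in $M$ and contains $\Gamma\setminus\{0\}$. Moreover, $\|x\|\le\rho$ on $M\setminus N$.

We claim that, for every closed linear subspace $H$ not containing $K$,
$$\sigma(x)\to\infty\qquad\text{as }x\to0,\ x\in M\cap H. \tag{12}$$
Take $\chi\in X^*$ of norm one that vanishes on $H$ but not on $K$, and let $k$ be the first index with $\langle\chi,w_k\rangle\ne0$. Then $|\langle\chi,\gamma(t)\rangle|\ge c_0t^k$ for small $t$ and some $c_0>0$. Let $\gamma(t)$ be a point of $\Gamma$ nearest to $x\in M\cap H$. Since $\|\gamma(t)\|\le2\|x\|$, we have $t\to0$ as $x\to0$. Either $\operatorname{dist}(x,\Gamma)\ge\|x\|/2$, or else $\|\gamma(t)\|\ge\|x\|/2$. In the second case, for small $x$,
$$\operatorname{dist}(x,\Gamma)\ge|\langle\chi,\gamma(t)\rangle|\ge c_0\big(\|x\|/(2\Delta)\big)^k.$$
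In both cases the distance is bounded below by a constant times a fixed power of $\|x\|$, which proves (12).

*Step 2: the operator.* The sets $\Gamma\setminus\{0\}$ and $M\setminus N$ are disjoint and closed in $M$. Tietze's theorem, applied to $\log(t_0/\tau)$, gives a continuous function $\tau:M\to(0,t_0]$ with $\tau(\gamma(t))=t/2$ for $0<t\le t_0$ and $\tau=t_0$ on $M\setminus N$.

The map $f=\gamma\circ\tau:M\to K$ has no fixed point, since its values lie on $\Gamma$ and $f(\gamma(t))=\gamma(t/2)$. On $M\setminus N$ we have
$$\langle\xi,f(x)-x\rangle=\langle\xi,q-x\rangle\le-\rho<0.$$

Put $\psi=\min\{1,\max\{\sigma-2,0\}\}$ on $M$, and $\psi(0)=1$. Let $W=\{x\in K:\psi(x)>0\}$. A point of $M$ has $\sigma\le1$ if it lies in the closure of $N$, and $\sigma\ge2$ if it lies in the closure of $W$. Hence
$$d(x)=\operatorname{dist}(x,N)+\operatorname{dist}(x,W)$$
is continuous and positive on $M$. Apply Lemma 3.1 with
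$$h(x)=\min\{\varepsilon/2,\ \|x\|,\ \beta(d(x))\},$$
extend the resulting map by $F(0)=0$, and define
$$T(x)=F(x)+\frac\varepsilon2\,\psi(x)\,\xi.$$
Then $\|T\|\le\varepsilon$. The map $F$ is continuous on $K$, and $\psi$ is continuous on $M$. By (12), $\psi=1$ near $0$ on each closed subspace not containing $K$. This proves assertions 2 and 3.

For $x\in M$, the functional $T(x)$ is a positive multiple of $F(x)$, because $\psi$ vanishes on $N$. Thus $\langle T(x),f(x)-x\rangle<0$. Also $\langle T(0),q\rangle<0$. Therefore $S(T,K)=\emptyset$.

*Step 3: the rule.* Let $x\ne y$ be points of $K$, with slopes $a,b$ and distance $r$. Since $a,b\le\varepsilon$, it follows from (11) that $(a,b,r)\in P$ whenever $\min\{a,b\}\le\beta(r)$.

If neither point is in $N$, then $T(x)$ and $T(y)$ are positive multiples of $\xi$, so $\min\{a,b\}\le0$. By symmetry we may now assume that $y\in N$, so that $T(y)=F(y)$.

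If $x\in W$, then $r\ge\operatorname{dist}(y,W)=d(y)$, and
$$b\le\|F(y)\|\le\beta(d(y))\le\beta(r).$$

If $x\notin W$, then $x\in M$ and $T(x)=F(x)$. Hence $a+b\le\|F(x)-F(y)\|\le\varepsilon r$. Either $\min\{a,b\}\le0$, or both slopes are at most $\varepsilon r$ and (10) applies.

In all cases $(a,b,r)\in P$. □

## 4 The Classification

The preceding sections combine into the main result.

**Theorem 4.1** *For a rule $P$, the following assertions are equivalent:*

1. *$S(T,K)\ne\emptyset$ for every nonempty compact convex subset $K$ of a Banach space and every admissible operator $T$ on $K$ that obeys $P$;*
2. *$S(T,K)\ne\emptyset$ for every closed disc $K$ in the Euclidean plane and every bounded, single-valued, hemicontinuous operator $T$ on $K$ that obeys $P$;*
3. *$P$ satisfies (A) or (B).*

*Proof* Clearly 1 implies 2, and 2 implies 3 by Proposition 3.1. A compact set is separable and weakly compact, so 3 implies 1 by Propositions 2.1 and 2.3. □

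By Proposition 3.1, no further rule becomes sufficient if one assumes continuity on every closed hyperplane section other than $K$ itself. For infinite-dimensional $K$, this includes continuity on all finite-dimensional sections, the hypothesis of [1].

On separable weakly compact sets, only the second criterion survives among the relaxations of quasimonotonicity.

**Theorem 4.2** *Let the rule $P$ contain every triple with $\min\{a,b\}\le0$. Then $S(T,K)\ne\emptyset$ for every nonempty separable weakly compact convex subset $K$ of a Banach space and every admissible $T$ obeying $P$ if and only if $P$ satisfies (B).*

*Proof* Sufficiency is Proposition 2.3. If (B) fails, there is $\varepsilon>0$ with $(\varepsilon r,\varepsilon r,r)\in P$ for $0<r<\varepsilon$. Let $K$ be any noncompact closed convex set of diameter less than $\varepsilon$, for instance a small ball of $\ell_2$. Lemma 1.2, followed by Lemma 3.1 with $M=N=K$, gives an $\varepsilon$-Lipschitz operator without solutions. Its slopes satisfy $a+b\le\varepsilon r$. So either $\min\{a,b\}\le0$ or $a,b\le\varepsilon r$, and the operator obeys $P$. □

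Approximate solvability has a third threshold.

**Theorem 4.3** *Let $P$ be a rule. Then $\inf_K\operatorname{gap}=0$ for every nonempty compact convex subset $K$ of a Banach space and every admissible $T$ with bounded range obeying $P$ if and only if $P$ satisfies (C).*

*Proof* Sufficiency is Proposition 2.2. If (C) fails, there is $\varepsilon>0$ such that every operator bounded by $\varepsilon$, on a set of diameter less than $\varepsilon$, obeys $P$.

Apply Proposition 3.1 to the rule consisting of all triples, with $K=B(0,R)$ a small Euclidean disc and $x_0=0$. The resulting operator $T_0$ has no zeros, so $T=\varepsilon T_0/\|T_0\|$ is hemicontinuous, obeys $P$ and has no solution. Its gap is continuous and positive on $K\setminus\{0\}$, and is at least $\varepsilon(R-\|x\|)$ everywhere. It is therefore bounded away from zero. □

We now compare these results with existing conditions. Rule (2) satisfies (A), so Theorem 4.1 contains [5, Proposition 2.3] for Banach spaces.

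Conversely, let $P$ be a rule that becomes no stricter as $r$ increases, and suppose that it satisfies (A). Given $\varepsilon>0$, there is $r>0$ such that $(2\varepsilon,b,s)\notin P$ for all $b>0$ and $0<s<r$. Hence there is a function $\omega:(0,\infty)\to[0,\infty]$ with $\omega(r)\to0$ as $r\to0$ such that every operator obeying $P$ satisfies
$$\langle x^*,y-x\rangle>0\ \Longrightarrow\ \langle y^*,y-x\rangle\ge-\omega(\|y-x\|)\,\|y-x\|.$$
Errors of this size are familiar from submonotonicity [17], and the method of [5] adapts to them. For such rules, then, Theorem 4.1 says that relaxed quasimonotonicity with a modulus is one of only two ways to obtain existence, the other being (B).

*Example 4.1* Write $u=\langle x^*,y-x\rangle$, $v=\langle y^*,x-y\rangle$ and $r=\|x-y\|$, and let $\mu>0$. Checking (A), (B) and (C) gives the exact ranges of the exponent $p$ for which each theorem guarantees solvability.

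| Condition | Compact sets | Separable weakly compact sets | Approximate solutions (compact sets, bounded $T$) |
|---|---|---|---|
| $u>0\Rightarrow v\le\mu r^p$ | $p>1$ | $p>2$ | $p>1$ |
| $\min\{u,v\}\le\mu r^p$ | $p>2$ | $p>2$ | $p>1$ |
| $u^+v^+\le\mu r^p$ | $p>4$ | $p>4$ | $p>2$ |

The first rule with $p=2$ satisfies (A) but not (B). The last two never satisfy (A). So neither criterion implies the other.

*Example 4.2* Let $\mu>0$, let $\theta:(0,\infty)\to(0,\infty)$ be continuous, and consider the condition
$$\langle x^*,y-x\rangle>\theta(\|y-x\|)\ \Longrightarrow\ \langle y^*,y-x\rangle\ge-\mu\|y-x\|^2.$$
Its rule contains all triples with $\min\{a,b\}<\min\{\theta(r)/r,\ \mu r\}$, so (A) fails. It also contains $(\mu r,\mu r,r)$, so (B) fails. However small $\theta$ is, there is a hemicontinuous operator on a plane disc that satisfies this condition and has no solution.

Likewise, the $\rho$-weak pseudomonotonicity of [7, Definition 3.3] satisfies (C) but neither (A) nor (B). For bounded hemicontinuous operators on compact convex sets it guarantees approximate solutions, but not exact ones.

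The classification does not cover conditions that depend on the position of the points, on the direction of $y-x$, on the norms of the functionals, or on three or more points. We also do not know whether separability can be removed from Theorem 4.2.
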